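# THE REGULARIZING LEVENBERG-MARQUARDT SCHEME UNDER WEAKER CLOSENESS CONDITIONS, WITH AN APPLICATION TO ONE-DIMENSIONAL FILTRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's convergence theorem for the regularizing Levenberg-Marquardt scheme requires an initial error $e_0$ of small norm. This requirement is relaxed by means of the seminorm $\|e_0\|_*$, the largest norm of a component of $e_0$ in one dyadic spectral band of the derivative at the solution. Hanke's nonlinearity condition is locally equivalent to an estimate with two constants $K\ge K_1\ge0$. If that estimate holds in a $\|\cdot\|_*$-neighborhood of the solution, the unmodified scheme is a regularization method with $O(|\log\delta|)$ steps whenever $K\|e_0\|_*+KK_1\|e_0\|^2$ is small. For $K_1=0$ the norm of $e_0$ may be arbitrarily large, and Hölder source conditions with exponent $\nu\le1/2$ give the optimal order without smallness of the source element.

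If only Hanke's condition, with constant $C$, holds in such a neighborhood, the penalty is centered at the initial guess instead. For $e_0$ orthogonal to the null space of the derivative it then suffices that $C^2\|e_0\|_*^2\log(2+C\|e_0\|)$ is small. Examples show that both closeness conditions are sharp up to constants for the respective schemes.

**Key words.** Nonlinear ill-posed problems, Levenberg-Marquardt method, domain of convergence, discrepancy principle, parameter identification.

**AMS subject classifications.** 65J15, 65J20, 47J06

## 1. Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a Fréchet differentiable map between real Hilbert spaces, and let $u=F(a^\dagger)$. The task is to approximate a solution of $F(a)=u$ from data with $\|u^\delta-u\|\le\delta$. For an iterate $a_n$ write

$$e_n=a_n-a^\dagger,\quad T_n=F'(a_n),\quad r_n=\|u^\delta-F(a_n)\|,\quad p_n(a)=u^\delta-F(a_n)-T_n(a-a_n).$$

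Fix $0<\rho<1$ and $\tau>1/\rho$. In the scheme of Hanke [4], $a_{n+1}$ solves

$$\|p_n(a)\|^2+\alpha_n\|a-a_n\|^2\longrightarrow\min, \tag{1.1}$$

where $\alpha_n$ is determined by

$$\|p_n(a_{n+1})\|=\rho\,r_n. \tag{1.2}$$

The iteration stops at the first index $n=n(\delta)$ with

$$r_n\le\tau\delta. \tag{1.3}$$

Suppose that the remainder $R(\tilde a;a)=F(\tilde a)-F(a)-F'(a)(\tilde a-a)$ satisfies

$$\|R(\tilde a;a)\|\le C\,\|\tilde a-a\|\,\|F(\tilde a)-F(a)\| \tag{1.4}$$

near $a^\dagger$ and that $\|e_0\|$ is sufficiently small. Then the stopped iterates converge to a solution as $\delta\to0$, and $n(\delta)=O(|\log\delta|)$ [4, Theorems 2.3 and 2.4].

This theorem has been extended in several ways. The factor $C\|\tilde a-a\|$ can be replaced by a constant below one on a ball containing $a_0$ and $a^\dagger$, cf. Lechleiter and Rieder [13] and Leitão, Margotti and Svaiter [14]. Hölder stability can take the place of (1.4), cf. Ishida and Nagayasu [7]. Under the stronger Newton-Mysovskii condition, Hanke [5] and Jin [8] proved order optimality; Theorem 2.1 of [8] assumes that both $\|e_0\|$ and the source element are small. When the hypotheses of [5, 8, 13, 14] are verified from (1.4) or from the Newton-Mysovskii condition, the initial guess is confined to a ball with radius of order $1/C$.

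The present paper enlarges this set. Let $T=F'(a^\dagger)$, let $P_s$ be the spectral projector of $(T^*T)^{1/2}$ for the interval $[0,s]$, and define

$$\|h\|_*=\sup_{s>0}\|(P_{2s}-P_s)h\|. \tag{1.5}$$

This seminorm is bounded by $\|h\|$ and vanishes exactly on the null space $\mathcal N(T)$. If the range of $T$ is not closed, infinitely many dyadic bands are nontrivial. A sum of unit vectors from $N$ well separated bands then has $\|h\|_*\le1$ and $\|h\|=\sqrt N$.

For the unmodified scheme the nonlinearity is measured by two constants $K>0$ and $0\le K_1\le K$:

$$\|(F'(\tilde a)-F'(a))w\|\le K\|\tilde a-a\|\,\|F'(a)w\|+K_1\|F'(a)(\tilde a-a)\|\,\|w\| \tag{1.6}$$

for all $w\in\mathcal X$ and all pairs with $K\|\tilde a-a\|\le1$. Estimates of this form appear in Jin and Tautenhahn [9], and $K_1=0$ gives the Newton-Mysovskii condition. Lemma 2.1 shows that (1.4) implies (1.6) on a smaller ball with $K=K_1=8C$.

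Theorem 3.3 obtains the conclusions of [4] under the closeness condition

$$K\|e_0\|_*+KK_1\|e_0\|^2\le\kappa, \tag{1.7}$$

where $\kappa>0$ depends only on $\rho$ and $\tau$. Here (1.6) is assumed on

$$\mathcal U(K)=\{a:\ K\|a-a^\dagger\|_*<1,\ \|a-a^\dagger\|<D\}\subset\mathcal D(F)$$

for some $D$ with $\|e_0\|<D\le\infty$. This contains Theorems 2.3 and 2.4 of [4] as stated, although $\kappa$ is not optimized and the explicit radius from their proof is not recovered. The admissible size of $\|e_0\|$ grows from the order $1/K$ to the order $(KK_1)^{-1/2}$, and it is unlimited for $K_1=0$.

If $K_1$ is comparable to $K$, then (1.7) again describes a ball, up to constants. In that case it helps to center the penalty at $a_0$. Assuming (1.4) on $\mathcal U(C)$, $2\|e_0\|<D$ and $e_0\perp\mathcal N(T)$, Theorem 4.2 shows that this variant needs only

$$C^2\|e_0\|_*^2\,\log(2+C\|e_0\|)\le\kappa. \tag{1.8}$$

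Section 5 contains an application, and Section 6 shows that (1.7) and (1.8) are sharp up to constants.

Continuation in the discretization level or in the Tikhonov parameter is a known way to enlarge a domain of convergence, with other algorithms and hypotheses, cf. Kaltenbacher [11] and Ramlau [15]. The idea of requiring smallness band by band is borrowed from the Navier-Stokes theory in Besov spaces, cf. Cannone [3]. The logarithm in (1.8) comes from a frequency splitting of the kind used by Brezis and Gallouët [2].

## 2. The Taylor remainder in the weaker seminorm

Let $\|h\|_*\le\varepsilon$ with $\varepsilon>0$. Summing squares over dyadic bands gives, for $s>0$, $w\in\mathcal X$ and $k\in\mathbb N$,

$$\|TP_sh\|\le2s\varepsilon,\qquad|\langle h-P_sh,w\rangle|\le\frac{2\varepsilon}{s}\|Tw\|,\qquad\|(P_{2^ks}-P_s)h\|\le\sqrt k\,\varepsilon. \tag{2.1}$$

If $Th\ne0$, take $s=2^{-k}\|Th\|/\varepsilon$ and $h''=P_sh$. Since $\|h-P_{2^ks}h\|\le\|Th\|/(2^ks)=\varepsilon$, one obtains an orthogonal splitting

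$$h=h'+h'',\qquad\|h'\|\le\sqrt{k+1}\,\varepsilon,\qquad\|Th''\|\le2^{1-k}\|Th\|. \tag{2.2}$$

None of $\|\cdot\|$, $\|\cdot\|_*$ and $\|T\cdot\|$ increases when $h$ is replaced by $h'$ or $h''$.

From now on put $\varepsilon=\|e_0\|_*$ and $d=\|e_0\|$. For $\varepsilon>0$ the iterates will be compared with the points $z(t)=a^\dagger+P_{t/(2\varepsilon)}e_0$, $t>0$. They satisfy $\|z(t)-a^\dagger\|\le d$, $\|z(t)-a^\dagger\|_*\le\varepsilon$, and

$$\|T(z(t)-a^\dagger)\|\le t,\qquad|\langle z(t)-a_0,w\rangle|\le\frac{4\varepsilon^2}{t}\|Tw\|. \tag{2.3}$$

Condition (1.6) makes $F'$ continuous. Integration along a segment yields

$$\|R(\tilde a;a)\|\le K\|\tilde a-a\|\,\|F'(a)(\tilde a-a)\|\qquad\text{if }K\|\tilde a-a\|\le1. \tag{2.4}$$

Thus (1.4) holds with $C=2K$ for pairs with $K\|\tilde a-a\|\le1/2$. The converse is also true.

LEMMA 2.1. *If (1.4) holds in a ball of radius $3D$, then (1.6) holds with $K=K_1=8C$ in the concentric ball of radius $D$.*

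*Proof.* Let $h=\tilde a-a\neq0$ with $8C\|h\|\le1$. By homogeneity assume $\|w\|=\|h\|$. For increments $f$ with $C\|f\|\le1/4$, (1.4) gives $\|R(b+f;b)\|\le\frac43C\|f\|\|F'(b)f\|$. Apply this to each term on the right of

$$(F'(\tilde a)-F'(a))w=R(\tilde a+w;a)-R(\tilde a;a)-R(\tilde a+w;\tilde a).$$

If $\Delta$ is the norm of the left side, then $\|F'(\tilde a)w\|\le\|F'(a)w\|+\Delta$, and hence

$$\Delta\le4C\|h\|\big(\|F'(a)h\|+\|F'(a)w\|\big)+\Delta/6.$$

This implies (1.6). □

The next result shows that (1.6) improves itself: at $a^\dagger$, the constant $K$ need only be paired with the seminorm.

PROPOSITION 2.2. *Assume (1.6) on $\mathcal U(K)$. Let $a=a^\dagger+h\in\mathcal U(K)$ and $\omega=K\|h\|_*+K_1\|h\|\le1/48$. Then*

$$\|F'(a)h-Th\|\le24\,\omega\|Th\|,\qquad\|F(a)-u-Th\|\le24\,\omega\|Th\|, \tag{2.5}$$

$$\|F'(a)w\|\le2\|Tw\|+3K\|Th\|\,\|w\|\qquad(w\in\mathcal X). \tag{2.6}$$

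*In particular,*

$$\tfrac12\|Th\|\le\|F(a)-u\|\le2\|Th\|,\qquad\|R(a^\dagger;a)\|\le96\,\omega\|F(a)-u\|. \tag{2.7}$$

*Proof.* Let $\mathcal H=\{f:\|f\|_*\le\|h\|_*,\ \|f\|\le\|h\|\}$, and write $T_f=F'(a^\dagger+f)$. Applying (1.6) with $w=f$ on short pieces of the segment from $a^\dagger$ to $a^\dagger+f$ gives $\|T_ff\|\le\exp(2K\|f\|)\|Tf\|$. Hence there is a least constant $M\in[0,\infty)$ with

$$\|(T_f-T)f\|\le M\|Tf\|\qquad(f\in\mathcal H).$$

Since $\mathcal H$ is star-shaped, also $\|(T_{sf}-T)f\|\le M\|Tf\|$ for $0\le s\le1$.

For $f\in\mathcal H$ and small $\beta>0$,

$$F(a^\dagger+f+\beta w)-F(a^\dagger+f)-F(a^\dagger+\beta w)+F(a^\dagger)=\int_0^1(T_{sf+\beta w}-T_{sf})f\,ds.$$

Use (1.6), divide by $\beta$, and let $\beta\to0$. This gives

$$\|(T_f-T)w\|\le K(1+M)\|Tf\|\|w\|+K_1\|h\|\max_{0\le s\le1}\|T_{sf}w\|.$$

The same right side bounds $\|(T_{sf}-T)w\|$ for every $s\in[0,1]$. As $K_1\|h\|\le1/2$, it follows that

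$$\|(T_f-T)w\|\le2K(1+M)\|Tf\|\|w\|+2K_1\|h\|\|Tw\|. \tag{2.8}$$

Now let $t=\|Tf\|>0$. Split $f=f'+f''$ by (2.2) with $k=2$, so that $f''\in\mathcal H$, $\|f'\|\le2\|h\|_*$ and $\|Tf''\|\le t/2$. Write

$$(T_f-T)f=(T_f-T_{f''})f+(T_{f''}-T)f'+(T_{f''}-T)f''.$$

The third term has norm at most $Mt/2$. By (2.8), the second has norm at most $2\omega(1+M)t$. Consequently $\|T_{f''}f\|$ and $\|T_{f''}f'\|$ are both at most $2(1+M)t$, and (1.6) bounds the first term by

$$K\|f'\|\|T_{f''}f\|+K_1\|T_{f''}f'\|\|f\|\le4\omega(1+M)t.$$

Minimality of $M$ gives $M\le M/2+6\omega(1+M)$, and therefore $M\le24\omega\le1/2$.

This proves the first part of (2.5). The second follows by integrating $(T_{sh}-T)h$ over $s$. Inequality (2.6) follows from (2.8), and (2.7) follows from (2.5). □

## 3. Convergence of the unmodified iteration

The following properties of one step are standard, cf. [4, Section 2]. If $\|p_n(z)\|<\rho r_n$ for some $z$, then (1.2) has a unique solution $\alpha_n>0$. Moreover, $a_{n+1}$ is the point nearest to $a_n$ in

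$$\mathcal S_n=\{a\in\mathcal X:\|p_n(a)\|\le\rho r_n\}.$$

With $h_n=a_{n+1}-a_n$ and $v_n=(T_nT_n^*+\alpha_nI)^{-1}(u^\delta-F(a_n))$,

$$h_n=T_n^*v_n,\qquad p_n(a_{n+1})=\alpha_nv_n,\qquad\|T_nh_n\|\le r_n. \tag{3.1}$$

For every $z\in\mathcal X$ this yields Hanke's monotonicity estimate

$$\begin{aligned}\|a_n-z\|^2-\|a_{n+1}-z\|^2&=\|h_n\|^2+2\langle v_n,p_n(a_{n+1})-p_n(z)\rangle\\&\ge2\|v_n\|\big(\rho r_n-\|p_n(z)\|\big).\end{aligned} \tag{3.2}$$

Estimate (3.2) does not keep $\|e_n\|_*$ small, which is what Proposition 2.2 requires. For that purpose the iterates are represented through the adjoint derivative, a device used for convergence rates by Rieder [16]. The next lemma controls the growth of the representing element. Write $x_+=\max\{x,0\}$.

LEMMA 3.1. *Assume (1.6) on $\mathcal U(K)$. Let $a_n,a_{n+1}\in\mathcal U(K)$ with $K\|h_n\|\le1/2$. Suppose that $a_n-b=T_n^*\lambda$, and put $\lambda'=\lambda+v_n$. Then, for every $z\in\mathcal X$,*

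$$\Big(1-\frac{\|p_n(z)\|}{\rho r_n}\Big)\|\lambda'\|\le\|\lambda\|+\frac{\langle a_{n+1}-b,\,z-a_{n+1}\rangle_+}{\rho r_n}. \tag{3.3}$$

*Furthermore, $a_{n+1}-b=T_{n+1}^*\lambda^++g$ for some $\lambda^+$ and $g$ with*

$$\|\lambda^+\|\le(1+2K\|h_n\|)\|\lambda'\|,\qquad\|g\|\le2K_1r_n\|\lambda'\|. \tag{3.4}$$

*Proof.* By (3.1), $a_{n+1}-b=T_n^*\lambda'$, and the unit vector $\hat v=v_n/\|v_n\|$ equals $p_n(a_{n+1})/(\rho r_n)$. The vectors $\lambda$ and $\lambda'$ have the same component orthogonal to $\hat v$. If $\langle\lambda',\hat v\rangle\le0$, then $\|\lambda'\|\le\|\lambda'-v_n\|=\|\lambda\|$. In either case $\|\lambda'\|\le\|\lambda\|+\langle\lambda',\hat v\rangle_+$. Now (3.3) follows from

$$\rho r_n\langle\lambda',\hat v\rangle=\langle\lambda',p_n(z)\rangle+\langle T_n^*\lambda',z-a_{n+1}\rangle.$$

Next, (1.6) and (3.1) imply

$$\|T_nw\|\le(1+2K\|h_n\|)\|T_{n+1}w\|+2K_1r_n\|w\|.$$

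The set of all $T_{n+1}^*\lambda^++g$ subject to (3.4) is convex and weakly compact. Its support function at $w$ is $\|\lambda'\|$ times the right side above, and so dominates $\langle T_n^*\lambda',w\rangle$. By the separation theorem the set contains $T_n^*\lambda'$. □

Put $\mu=\rho-1/\tau$ and $q=(1+\rho)/2$. Fix $\eta>0$, depending only on $\rho$ and $\tau$, such that

$$6\eta\le\mu,\qquad(\rho+\eta)(1+2\eta)\le q\,(1-3\eta/\mu). \tag{3.5}$$

PROPOSITION 3.2. *There is $\kappa=\kappa(\rho,\tau)>0$ with the following property. Assume (1.6) on $\mathcal U(K)$, $d<D$, and (1.7), and let $\delta\ge0$. As long as $r_n>\tau\delta$, the next iterate is well defined, lies in $\mathcal U(K)$, and satisfies*

$$K\|e_{n+1}\|_*\le\sqrt\kappa,\qquad K\|h_n\|\le\eta,\qquad(\rho-\eta)r_n\le r_{n+1}\le(\rho+\eta)r_n\le qr_n, \tag{3.6}$$

$$\|e_n\|^2-\|e_{n+1}\|^2\ge\mu\,r_n\|v_n\|. \tag{3.7}$$

*Proof.* Put $\sigma=\varepsilon+K_1d^2$. Then $K\sigma\le\kappa$ and $K_1d\le\sqrt\kappa$. Require $128\sqrt\kappa\le\eta$. Proposition 2.2 then applies, with $\omega\le2\sqrt\kappa$, whenever $K\|h\|_*\le\sqrt\kappa$ and $\|h\|\le d$. If $\varepsilon=0$, then $F(a_0)=u$ by (2.7) and no step is taken. Assume therefore that $\varepsilon>0$.

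Define, in this order,

$$Q=\prod_{j\ge0}\Big(1-\frac{q^j}{\rho\tau}\Big)^{-1},\quad c_1=\frac2{\mu(1-q)},\quad c_2=\frac{c_1^2}4+\frac{20}\eta,\quad c_3=\frac{Qc_2}{\rho(1-q)}.$$

The assertions are proved by induction, together with a representation

$$a_n-a_0=T_n^*\lambda_n+g_n,\qquad r_n\|\lambda_n\|\le c_3\sigma^2,\qquad\|g_n\|\le c_1\sigma. \tag{3.8}$$

Start with $\lambda_0=0$ and $g_0=0$. Suppose that the construction has reached $a_n$ and that $r_n>\tau\delta$. Then $\|F(a_n)-u\|\le2r_n$, so $\|Te_n\|\le4r_n$ by (2.7).

*Step 1: a nearby comparison point.* Let $z=z(\eta r_n)$ and $w=a_n-z$. By (2.3) and (2.6),

$$\|Tw\|\le5r_n,\qquad\|T_nw\|\le(10+12K\|w\|)r_n.$$

Hence (3.8) and (2.3) give

$$\begin{aligned}\|w\|^2&=\langle\lambda_n,T_nw\rangle+\langle g_n,w\rangle+\langle a_0-z,w\rangle\\&\le c_3\sigma^2(10+12K\|w\|)+c_1\sigma\|w\|+20\sigma^2/\eta.\end{aligned}$$

Since $K\sigma\le1$, it follows that $\|w\|\le c_4\sigma$, where $c_4$ depends only on $\rho$ and $\tau$. Fix $\kappa$ so small that, in addition, $22c_4\kappa\le\eta$ and $(1+2c_4)\sqrt\kappa\le1$.

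*Step 2: the next iterate.* By (2.7) and (2.4),

$$\|p_n(z)\|\le\delta+\|F(z)-u\|+K\|w\|\|T_nw\|\le\delta+3\eta r_n<\rho r_n. \tag{3.9}$$

Thus $a_{n+1}$ exists and $\|h_n\|\le\|w\|\le c_4\sigma$. This gives $K\|h_n\|\le\eta$ and

$$K\|e_{n+1}\|_*\le K\varepsilon+K\|a_{n+1}-z\|\le(1+2c_4)\kappa\le\sqrt\kappa.$$

With $\omega_n=K\|e_n\|_*+K_1\|e_n\|$, estimate (2.7) yields

$$\|p_n(a^\dagger)\|\le\delta+192\,\omega_nr_n\le\delta+3\eta r_n. \tag{3.10}$$

Now (3.2), applied to $a^\dagger$, proves (3.7). In particular $\|e_{n+1}\|\le d$ and $a_{n+1}\in\mathcal U(K)$. Finally $|r_{n+1}-\rho r_n|\le\|R(a_{n+1};a_n)\|\le\eta r_n$ by (2.4) and (3.1), which completes (3.6).

*Step 3: the new representation.* Apply Lemma 3.1 with $b=a_0+g_n$. Set $\lambda_n'=\lambda_n+v_n$, $\lambda_{n+1}=\lambda^+$ and $g_{n+1}=g_n+g$. For $y=z-a_{n+1}$, (2.3) and (2.7) give $\|Ty\|\le5r_n$. Therefore

$$\langle a_{n+1}-b,y\rangle=-\|y\|^2-\langle g_n,y\rangle+\langle z-a_0,y\rangle\le c_2\sigma^2.$$

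Let $\delta_n=\delta/(\rho r_n)$. Since $\rho(1-\delta_n)\ge\mu$, (3.9) implies

$$1-\frac{\|p_n(z)\|}{\rho r_n}\ge(1-\delta_n)(1-3\eta/\mu).$$

Combining this with (3.3)–(3.6) gives

$$r_{n+1}\|\lambda_{n+1}\|\le\frac q{1-\delta_n}\Big(r_n\|\lambda_n\|+\frac{c_2\sigma^2}\rho\Big).$$

The same recursion holds at all earlier indices. Since $\delta_k\le q^{n-k}/(\rho\tau)$ for $k\le n$,

$$\prod_{k\le n}(1-\delta_k)^{-1}\le Q. \tag{3.11}$$

Summing the geometric series proves $r_{n+1}\|\lambda_{n+1}\|\le c_3\sigma^2$.

It remains to bound $g_{n+1}$. For $k\le n$ one has

$$r_{k+1}\|\lambda_{k+1}\|\le q\,r_k\|\lambda_k'\|,\qquad r_k\|\lambda_k'\|\le r_k\|\lambda_k\|+r_k\|v_k\|.$$

Together with (3.4) and (3.7), these inequalities give

$$\|g_{n+1}\|\le2K_1\sum_{k\le n}r_k\|\lambda_k'\|\le\frac{2K_1}{1-q}\sum_{k\le n}r_k\|v_k\|\le c_1K_1d^2\le c_1\sigma.$$

This establishes (3.8) at $n+1$. □

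The main theorem now follows along the lines of [4] and [6]. A superscript $\delta$ marks the iterates for noisy data where needed.

THEOREM 3.3. *Let $0<\rho<1$ and $\tau>1/\rho$. Assume (1.6) on $\mathcal U(K)$, $\|e_0\|<D$, and (1.7) with the constant $\kappa$ of Proposition 3.2. For exact data the iteration (1.1), (1.2) converges to a solution $a^*$ of $F(a)=u$. For $\delta>0$ it is stopped by (1.3) after*

$$n(\delta)\le1+\frac{\log\max\{1,r_0/(\tau\delta)\}}{|\log q|} \tag{3.12}$$

*steps, and $a^\delta_{n(\delta)}\to a^*$ as $\delta\to0$.*

*Proof.* The bound (3.12) follows from (3.6). If $F(a_0)=u$, no step is taken and $a^*=a_0$. Otherwise all residuals for exact data are positive, again by (3.6).

Let $\delta=0$ and $n\le k<m$. By (2.6) and (2.7), $\|T_ke_m\|\le(4+6Kd)r_k$. Hence (3.7) gives

$$\begin{aligned}\|a_m-a_n\|^2&=\|e_n\|^2-\|e_m\|^2+2\sum_{k=n}^{m-1}\langle v_k,T_ke_m\rangle\\&\le\Big(1+\frac{8+12Kd}\mu\Big)\big(\|e_n\|^2-\|e_m\|^2\big).\end{aligned}$$

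Since $\|e_n\|$ decreases, $\{a_n\}$ is a Cauchy sequence. Its limit $a^*$ lies in $\mathcal U(K)$ by (3.6) and (3.7), and $F(a^*)=u$ because $r_n\to0$.

The left side of (1.2) is strictly increasing in $\alpha_n$ and continuous in all its arguments. Each step therefore depends continuously on $a_n$ and $u^\delta$. For fixed $n$, it follows that $n(\delta)>n$ for small $\delta$ and that $a_n^\delta\to a_n$.

Given $0<\zeta\le\eta/(2K)$, choose $n$ with $\|a_n-a^*\|<\zeta$. Then $\|a_n^\delta-a^*\|<\zeta$ for small $\delta$. Whenever $k<n(\delta)$ and $\|a_k^\delta-a^*\|<\zeta$, (2.4) gives $\|p_k(a^*)\|\le\delta+2\eta r_k<\rho r_k$. By (3.2) the next step does not increase the distance to $a^*$. Hence $\|a^\delta_{n(\delta)}-a^*\|<\zeta$. □

For $K_1=0$ the rates of [5, 8] persist on the whole enlarged set.

THEOREM 3.4. *In Theorem 3.3 let $K_1=0$, and let $e_0$ belong to the range of $(T^*T)^\nu$ for some $0<\nu\le1/2$. Then*

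$$\|a^\delta_{n(\delta)}-a^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big)\qquad\text{as }\delta\to0.$$

*The source element need not be small. The implied constant may depend on $F$ and $a_0$.*

*Proof.* Assume $e_0\ne0$ and put $\gamma=2\nu/(2\nu+1)$. Constants $c$ below are independent of $n$ and of small $\delta$.

Applying (1.6) along segments shows that $\|F'(\tilde a)w\|\le\exp(K\|\tilde a-a\|)\|F'(a)w\|$ on $\mathcal U(K)$. All derivatives thus have the same null space, so $a^*-a^\dagger\perp\mathcal N(T)$ by (3.1). Since $T(a^*-a^\dagger)=0$ by (2.7), one has $a^*=a^\dagger$.

Fix $1\le n\le n(\delta)$, and put $t=r_{n-1}$, $s=t^{1/(2\nu+1)}$ and $f=P_se_0$. The source condition gives $\|f\|\le cs^{2\nu}$ and

$$|\langle e_0-f,w\rangle|\le cs^{2\nu-1}\|Tw\|\le cs^{2\nu-1}\|T_0w\|.$$

Consequently $e_0=f+T_0^*\xi_0$ for some $\xi_0$ with $\|f\|^2+t\|\xi_0\|\le ct^{2\gamma}$.

Apply Lemma 3.1 successively with $b=a^\dagger+f$ and $z=a^\dagger$. The inner product in (3.3) is at most $\|f\|^2/4$, and $g=0$. By (3.10), $a^\dagger\in\mathcal S_k$, so $\|h_k\|\le\|e_k\|$. Using (3.10) also in (3.3), one obtains $e_k=f+T_k^*\xi_k$ with

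$$\|\xi_{k+1}\|\le\frac{1+c_5K\|e_k\|}{1-\delta_k}\Big(\|\xi_k\|+\frac{\|f\|^2}{4\rho r_k}\Big),$$

where $c_5$ depends only on $\rho$ and $\tau$. Let $\Pi_n=\exp\big(c_5K\sum_{k<n}\|e_k\|\big)$. From (3.6) and (3.11),

$$\|\xi_n\|\le c\,\Pi_n\big(\|\xi_0\|+\|f\|^2/t\big).$$

Moreover, $\|T_ne_n\|\le6t$ by (2.5) and (2.7). The identity $\|e_n\|^2=\langle f,e_n\rangle+\langle\xi_n,T_ne_n\rangle$ therefore gives

$$\|e_n\|^2\le c\,\Pi_n\,r_{n-1}^{2\gamma}. \tag{3.13}$$

By the proof of Theorem 3.3 there is $n_0$ such that $c_5K\|e_k\|\le\gamma|\log q|$ for $n_0\le k\le n(\delta)$ and small $\delta$. Thus $\Pi_n\le cq^{-\gamma n}$, and (3.13) yields $\|e_n\|^2\le cq^{\gamma n}$. The sums in $\Pi_n$ are then uniformly bounded. The assertion follows from (3.13), since $r_{n(\delta)-1}\le\tau\delta/(\rho-\eta)$. □

## 4. A fixed center for the penalty

The term $K_1\|e_0\|^2$ in (1.7) pays for the accumulated drift $g_n$ in (3.8). No drift accumulates if one sets

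$$a_{n+1}=\text{the point of }\mathcal S_n\text{ nearest to }a_0. \tag{4.1}$$

If $a_0\notin\mathcal S_n$ and $\inf_a\|p_n(a)\|<\rho r_n$, this is (1.1), (1.2) with the penalty $\alpha_n\|a-a_0\|^2$. The algorithm itself is known: it is Bakushinskii's iteratively regularized Gauss-Newton method [1] with an a posteriori parameter choice of the kind studied in [10, 12]. What is new here is its domain of convergence.

In this section only (1.4) is assumed, for all pairs in $\mathcal U(C)$. It implies

$$\begin{aligned}\|F'(a)(\tilde a-a)\|&\le(1+C\|\tilde a-a\|)\,\|F(\tilde a)-F(a)\|,\\ \|F(\tilde a)-F(a)\|&\le2\|F'(a)(\tilde a-a)\|\qquad\text{if }C\|\tilde a-a\|\le\tfrac12.\end{aligned} \tag{4.2}$$

Put $\Lambda=1+2Cd$.

LEMMA 4.1. *Assume (1.4) on $\mathcal U(C)$ and $d<D$. Let $k=\lceil\log_2(20\Lambda)\rceil$ and suppose that $C\varepsilon\sqrt{k+1}\le1/2$. If $h\perp\mathcal N(T)$, $\|h\|\le d$ and $\|h\|_*\le\varepsilon$, then*

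$$\|F(a^\dagger+h)-u\|\le8\Lambda\|Th\|.$$

*Proof.* Let $h\ne0$ and write $\psi(h)=\|F(a^\dagger+h)-u\|$. Split $h$ by (2.2), so that $C\|h'\|\le1/2$ and $\|Th''\|\le\|Th\|/(10\Lambda)$. With $b=a^\dagger+h''$,

$$h'=(a^\dagger+h'-b)-(a^\dagger-b),$$

and both terms have norm at most $d$ by orthogonality. The first line of (4.2) gives

$$\|F'(b)h'\|\le\Lambda\big(\psi(h')+2\psi(h'')\big).$$

The second line gives $\psi(h')\le2\|Th\|$ and $\psi(h)\le\psi(h'')+2\|F'(b)h'\|$. Hence

$$\psi(h)\le4\Lambda\|Th\|+5\Lambda\,\psi(h'').$$

Iterate with $h^{(0)}=h$ and $h^{(j+1)}=(h^{(j)})''$, stopping if $h^{(j)}=0$. Then $\|Th^{(j)}\|\le(10\Lambda)^{-j}\|Th\|$. The spectral cutoffs tend to zero and $h\perp\mathcal N(T)$, so $h^{(j)}\to0$. For large $j$, (4.2) therefore gives $(5\Lambda)^j\psi(h^{(j)})\le2^{1-j}\|Th\|$, which tends to zero. It follows that $\psi(h)\le4\Lambda\|Th\|\sum_{j\ge0}2^{-j}$. □

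THEOREM 4.2. *Let $0<\rho<1$ and $\tau>1/\rho$. There is $\kappa=\kappa(\rho,\tau)>0$ with the following property. Assume (1.4) on $\mathcal U(C)$, $2\|e_0\|<D$, $e_0\perp\mathcal N(T)$, and (1.8). Then (4.1) is well defined until (1.3) holds. For exact data the iterates converge to $a^\dagger$. For $\delta>0$ the stopping index satisfies (3.12), and $a^\delta_{n(\delta)}\to a^\dagger$ as $\delta\to0$. If $e_0$ lies in the range of $(T^*T)^\nu$ with $0<\nu\le1/2$, the error is $O(\delta^{2\nu/(2\nu+1)})$.*

*Proof.* Assume $e_0\neq0$. Put $\vartheta=\min\{\mu,1-\rho\}/24$ and $m=\lceil\log_2(96\Lambda^2/\mu)\rceil$. The ratio $m/\log(2+Cd)$ is bounded in terms of $\mu$. One can therefore choose $\kappa$ so that (1.8) implies

$$C\varepsilon(2\sqrt m+4)\le\vartheta.$$

This also gives the hypothesis of Lemma 4.1.

For $r_n>\tau\delta$ let $t_n=\mu r_n/(16\Lambda)$ and $z_n=z(t_n)$. By Lemma 4.1, $\|F(z_n)-u\|\le\mu r_n/2$. Note that $\|z(t)-a_0\|\le d$, and that this norm is nonincreasing in $t$.

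*Claim.* If $a\in\mathcal U(C)$, $\|a-a_0\|\le\|z_n-a_0\|$ and $\|F(a)-u\|\le6r_n$, then $C\|a-z_n\|\le\vartheta$.

Indeed, $\|a-a^\dagger\|\le2d$, so (4.2) gives $\|T(a-a^\dagger)\|\le6\Lambda r_n\le2^mt_n$. Thus $w=a-z_n$ satisfies $\|Tw\|\le2^{m+1}t_n$. With $s=t_n/(2\varepsilon)$, split $a_0-z_n=e_0-P_se_0$ at $2^ms$. The bound on $\|a-a_0\|$ and (2.1) give

$$\|w\|^2\le2\langle a_0-z_n,w\rangle\le2\sqrt m\,\varepsilon\|w\|+16\varepsilon^2.$$

Hence $\|w\|\le(2\sqrt m+4)\varepsilon$, which proves the claim.

Suppose inductively that $a_n\in\mathcal U(C)$, $r_n>\tau\delta$ and $\|a_n-a_0\|\le\|z_n-a_0\|$. The claim applies to $a_n$, and (1.4) yields

$$\|p_n(z_n)\|\le\delta+\tfrac12\mu r_n+3\vartheta r_n<\rho r_n.$$

So $a_{n+1}$ exists. Every point $a$ of the segment from $z_n$ to $a_{n+1}$ lies in $\mathcal S_n$ and satisfies $\|a-a_0\|\le\|z_n-a_0\|$.

Consider such a point with $C\|a-z_n\|\le2\vartheta$. It belongs to $\mathcal U(C)$, and $C\|a-a_n\|\le3\vartheta$. By (4.2),

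$$\|F(a)-F(a_n)\|\le2\|T_n(a-a_n)\|\le4r_n.$$

The claim then gives $C\|a-z_n\|\le\vartheta$. Thus no point of the segment has distance $2\vartheta/C$ from $z_n$, and these estimates hold on the whole segment. In particular $a_{n+1}\in\mathcal U(C)$ and

$$r_{n+1}\le(\rho+12\vartheta)r_n\le qr_n.$$

Since $t_{n+1}\le t_n$, the induction continues. This proves (3.12).

Every iterate satisfies $\|a_n-a_0\|\le d$. Consequently

$$\|e_n\|^2\le2\langle e_0,e_n\rangle,\qquad\|Te_n\|\le\Lambda(r_n+\delta).$$

The errors are bounded and $e_0$ lies in the closure of the range of $T^*$, so both convergence statements follow. Under the source condition, the interpolation inequality gives $\langle e_0,e_n\rangle\le c\|Te_n\|^{2\nu}\|e_n\|^{1-2\nu}$, which yields the rate. □

## 5. A one-dimensional filtration problem

Consider steady flow through the aquifer $(0,1)$ with transmissivity $\exp(-a)$, zero head at the left end, and unit flux. The head is

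$$F(a)=J(\exp a),\qquad(Jf)(x)=\int_0^xf(\xi)\,d\xi.$$

Take $\mathcal X=H^1(0,1)$ and $\mathcal Y=L^2(0,1)$. For $m\in H^1$, integration by parts gives $J(mf)=mJf-J(m'Jf)$. Hence

$$\|J(mf)\|_{L^2}\le\big(\|m\|_\infty+\|m'\|_{L^2}\big)\|Jf\|_{L^2}. \tag{5.1}$$

Since $F'(a)w=J(w\exp a)$, the choice $m=\exp(\tilde a-a)-1$ proves (1.6) on all of $\mathcal X$, with $K_1=0$ and an absolute constant $K\ge1$. Theorems 3.3 and 3.4 thus apply with $D=\infty$.

Distant initial guesses can be written down explicitly. Fix $a^\dagger$ and $0\ne\chi\in C_0^\infty(0,1)$, and let

$$a_0=a^\dagger+\beta\sum_{k=1}^Nf_k,\qquad f_k(x)=2^{-k}\chi(x)\sin(2^kx).$$

By (5.1), $\|Tw\|$ and $\|Jw\|$ are equivalent. Integration by parts gives

$$\|Tf_k\|\le c\,4^{-k},\qquad|\langle f_k,w\rangle_{H^1}|=\Big|\int_0^1(f_k-f_k'')'\,Jw\,dx\Big|\le c\,4^k\|Tw\|,$$

with $c$ depending on $a^\dagger$ and $\chi$. It follows that

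$$\|(P_{2s}-P_s)f_k\|\le2c\min\{4^ks,(4^ks)^{-1}\}.$$

Summation over $k$ shows that $\|e_0\|_*\le c'\beta$, uniformly in $N$. On the other hand, the functions $\chi\cos(2^kx)$ have summable off-diagonal inner products, so $\|e_0\|_{H^1}$ grows like $\beta\sqrt N$. For one fixed small $\beta>0$, the unmodified scheme therefore converges for every $N$.

For large $N$ this is outside the hypotheses of [4, 13, 14]. Every ball of radius greater than one contains a pair with $\tilde a=a-2$, and for this pair

$$\frac{\|R(\tilde a;a)\|}{\|F(\tilde a)-F(a)\|}=\frac{1+\exp(-2)}{1-\exp(-2)}>1.$$

## 6. Sharpness of the closeness conditions

In the following examples $u^\delta=u=0$, $D=\infty$, and $\delta\ge0$ is sufficiently small.

### 6.1. The seminorm must be small

Let $s_0=3\pi/2$, $A=\sqrt{s_0}$ and $\varphi(s)=A(1-\cos s)$. Then

$$s_0+\varphi(s_0)\varphi'(s_0)=0. \tag{6.1}$$

The curve $F(s)=(s,\varphi(s))$, with $a^\dagger=0$, satisfies (1.6) on $\mathbb R$ with $K=A$ and $K_1=0$. At $a_0=s_0$ the residual is orthogonal to the range of the derivative. Hence (1.2) has no solution, although $K\|e_0\|_*<11$.

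Multiplying $F$ by a positive constant moves this obstruction to any spectral band without changing $K$.

### 6.2. The quadratic term in (1.7)

Let $0<K_1\le K$ and $d>0$ satisfy $KK_1d^2>7$. Put $y_0=3/K_1$ and $S=\operatorname{diag}(2^{-l})_{l=1}^N$. For $a=(x,y)\in\mathbb R^N\times\mathbb R$ define

$$G(a)=Sx/y,\qquad F(a)=\big(G(a),\,\beta(y-y_0)\big),\qquad\mathcal D(F)=\{|y-y_0|<1/K\}.$$

Take $a^\dagger=(0,y_0)$ and $a_0=(dN^{-1/2}(1,\dots,1),y_0)$. Then $\|e_0\|=d$ and $\|e_0\|_*=d/\sqrt N$. For $\beta>0$ one has $|y-y_0|\le\|a-a^\dagger\|_*$, so $\mathcal U(K)\subset\mathcal D(F)$.

For $w=(w_x,w_y)$, the derivative is $G'(a)w=(Sw_x-w_yG(a))/y$. Direct computation gives

$$G(\tilde a)-G(a)=\frac y{\tilde y}\,G'(a)(\tilde a-a), \tag{6.2}$$

$$(G'(\tilde a)-G'(a))w=-\frac{\tilde y-y}{\tilde y}\,G'(a)w-\frac{y\,w_y}{\tilde y^2}\,G'(a)(\tilde a-a).$$

Since $2/K_1<y,\tilde y<4/K_1$ on $\mathcal D(F)$, condition (1.6) holds there with the given constants. Condition (1.4) holds with $C=K_1$.

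First let $\beta=0$, and run (1.1), (1.2) on the half space $y>0$. All steps exist because $G'(a)$ is surjective. Since $G'(a)a=0$, (3.1) gives $h_n\perp a_n$, so $\|a_n\|$ increases. The last component of $h_n$ is $-\langle G(a_n),v_n\rangle/y_n>0$, so $y_n$ increases too. By (6.2),

$$r_{n+1}\le\big(1-(1-\rho)y_n/y_{n+1}\big)r_n.$$

If $\{y_n\}$ is bounded, this forces $x_n\to0$. Whether it is bounded or not, it follows that

$$\sup_ny_n\ge\|a_0\|=(y_0^2+d^2)^{1/2}>y_0+1/K.$$

Thus $y_n>y_0+1/K$ for some finite $n$. By continuity the same holds for small $\beta>0$, so the iteration leaves $\mathcal D(F)$.

Theorem 3.3 therefore fails for $KK_1\|e_0\|^2>7$, however small $\|e_0\|_*$ is. With $K=K_1=C$ and large $N$, the example also satisfies all hypotheses of Theorem 4.2. That theorem is consequently false for the unmodified scheme.

### 6.3. The logarithm in (1.8)

Let $M\in\mathbb N$ and $N=M4^M$, and regard $\mathcal X=\mathbb C^M\times\mathbb R^N$ as a real Hilbert space. For $a=(x,y)$ define

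$$t(a)=N^{-1/2}\sum_ly_l-2^M,\qquad G_j(a)=\frac{2^jx_j}{2^j+i\,t(a)},\qquad s(a)=M^{-1/2}\sum_{j=1}^M\operatorname{Re}G_j(a),$$

$$F(a)=\big(G(a),\ \varphi(s(a)),\ \beta Sy\big),$$

with $\varphi$ and $S$ as above and $\beta>0$. Let $a^\dagger=0$. The operator $T^*T$ is diagonal and injective, and the singular value belonging to $x_j$ lies in $[2^{j-M-1/2},2^{j-M}]$. Each dyadic band thus contains at most two of the coordinates $x_j$ and at most one coordinate $y_l$.

On $\{\|a\|_*<1\}$ one has $|G_j|\le|x_j|<1$. With $\Delta$ denoting increments from $a$ to $\tilde a$,

$$(2^j+it(a))\,\Delta G_j=2^j\Delta x_j-i\,\Delta t\,G_j(\tilde a).$$

The same formula with $G_j(a)$ in place of $G_j(\tilde a)$ gives $G_j'(a)(\tilde a-a)$. Hence $\|\Delta G\|\le2\|\Delta a\|$, and the Taylor remainder of $G$ is at most $\frac12\|\Delta a\|\|\Delta G\|$. Since $|\varphi'|,|\varphi''|\le A$, the remainder of $\varphi\circ s$ is at most $\frac32A\|\Delta a\|\|\Delta G\|$. So (1.4) holds on $\mathcal U(4)$ with $C=4$.

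Choose $a_0$ with $x_j=s_0/\sqrt M$ and $y_l=2^M/\sqrt N$. Then $t(a_0)=0$, $s(a_0)=s_0$, and

$$\|e_0\|_*^2\le(2s_0^2+1)/M,\qquad2^M\le\|e_0\|\le2^M+s_0.$$

By (6.1), the vector $(G(a_0),\varphi(s_0),0)$ is orthogonal to the range of $F'(a_0)$. For small $\beta$ its norm exceeds $\rho r_0$. Then $\mathcal S_0$ is empty, and neither scheme can take a first step.

The left side of (1.8) stays bounded as $M\to\infty$. If $\log(2+C\|e_0\|)$ were replaced by a function of smaller order, it would tend to zero. No such replacement is therefore possible in Theorem 4.2.

## 7. Conclusion

Under the two-constant estimate (1.6), the regularizing Levenberg-Marquardt scheme needs an initial error of order $1/K$ in each spectral band, but only of order $(KK_1)^{-1/2}$ in norm. Under the Newton-Mysovskii condition the second restriction disappears. Under (1.4) alone, centering the penalty at the initial guess leaves only a logarithmic dependence on the norm, provided that $e_0\perp\mathcal N(T)$. In each case the nonlinearity condition must hold on the corresponding set $\mathcal U$, and the closeness condition is sharp up to constants.

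These hypotheses have been verified here for a one-dimensional filtration problem. For the multidimensional problems of [4], a verification on sets $\mathcal U$ with large $D$ remains open.
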